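\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Differential Privacy of Inexact ADMM via Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Kim proved that each iteration of an inexact alternating direction method of multipliers for federated learning is $\bar\epsilon$-differentially private when the objective of its constrained subproblem is perturbed by Laplace noise. Their proof smooths the constraints, compares densities through a Jacobian, and passes to a limit. We give a proof of a few lines that needs none of these steps. Completing the square shows that the solution is a fixed function of the noisy subgradient, and the theorem then follows from the triangle inequality. The proof covers the proximal and trust-region algorithms together, keeps the constant $\bar\epsilon$, and allows any closed convex feasible set. The same form of the subproblem also gives a short proof of their convergence theorem, whose printed constants we correct.
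\end{abstract}

\section{Introduction}\label{sec:intro}
This paper gives an elementary proof of the main theorem of Ryu and Kim \cite[Theorem 1]{RK21}, which concerns \emph{differential privacy} (DP) in federated learning. In their inexact alternating direction method of multipliers (IADMM), an agent linearizes its loss, adds a random linear term, and releases the minimizer of the resulting constrained problem. The theorem says that changing one of the agent's records changes the law of this minimizer by a factor of at most $e^{\bar\epsilon}$.

The apparent difficulty is the constraint. The minimizer lies on the boundary with positive probability, so it has no density to compare. We compare the densities of the \emph{input} to the minimization instead. The data and the noise enter only through the sum of the subgradient and the noise, and this sum has a translated Laplace density whatever the constraint is.

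\medskip\noindent\textbf{Related Work.}
Chaudhuri et al.\ \cite{CMS11} analyze objective perturbation by recovering the noise from the minimizer and changing variables. Kifer et al.\ \cite{KST12} extend the analysis to constrained problems through a theorem on pointwise limits of private algorithms. The proof in \cite{RK21} follows this route. It describes the feasible set by twice continuously differentiable inequalities, replaces them by a smooth penalty, shows that the penalized minimizers converge, proves their privacy with the inverse function theorem, and applies the limit theorem. The only other proofs for this subproblem that we know of, in the sequels \cite{RK22,RK23}, have the same structure. The closest observation to ours is \cite[Remark 3.1]{RK23}, which identifies objective perturbation with output perturbation when there is no constraint. That paper still regards an approximating sequence as necessary in the constrained case \cite[Section 3.2]{RK23}.

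The principle we use is classical. It is the Laplace mechanism of Dwork et al.\ \cite{DMNS06} followed by post-processing \cite[Proposition 2.1]{DR14}. Zhang et al.\ \cite{ZZXYW12} apply it to the coefficients of a polynomial objective. Adding noise to the gradient is likewise the basis of private projected gradient descent \cite{BST14,HTP14}, mirror descent \cite{TTZ14}, and stochastic ADMM \cite{CL19}. We claim no new privacy technique. Our point is that the constrained subproblem of \cite{RK21} is exactly of this kind.

For convergence, the analysis in \cite{RK21} uses variational inequalities, as does that of Ouyang et al.\ \cite{OHG12} for stochastic ADMM. We keep their telescoping argument and shorten the one-step estimate. The orthogonal decomposition we use for this purpose is familiar from Spingarn's method of partial inverses \cite{S83}.

\medskip\noindent\textbf{Contributions.}
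We leave the algorithms of \cite{RK21} unchanged and provide the following:
\begin{itemize}
\itemsep0em
\item One short, self-contained proof of both privacy theorems \cite[Theorems 1 and 3]{RK21}, with no smoothness or interior-point condition on the feasible set
\item A short proof of the convergence rate in \cite[Theorem 2]{RK21}, with a necessary correction to its constants
\end{itemize}

\noindent\textbf{Organization and Notation.}
Section \ref{sec:model} recalls the model. Section \ref{sec:dp} states the perturbed subproblems and analyzes their privacy and convergence. The entire proof of the main theorem is in Section \ref{sec:privacy}; the appendix holds the convergence proofs and two examples.

We write $[P]=\{1,\dots,P\}$. Matrices are treated as vectors, with inner product $\langle\cdot,\cdot\rangle$, Euclidean norm $\|\cdot\|$, and entrywise $\ell_1$ norm $\|\cdot\|_1$. For a nonempty closed convex set $\mathcal C$, the nearest-point map onto $\mathcal C$, which is continuous, is denoted by $\Proj_{\mathcal C}$.

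\section{Federated Learning Model}\label{sec:model}
\textbf{Distributed ERM.}
Agent $p\in[P]$ holds records $\mathcal D_p=\{x_{pi},y_{pi}\}_{i=1}^{I_p}$. Its share of the regularized empirical risk is
\[
f_p(z_p;\mathcal D_p):=\frac1I\sum_{i=1}^{I_p}\ell(z_p;x_{pi},y_{pi})+\frac\beta P\,r(z_p),
\qquad I:=\sum_{p=1}^P I_p,
\]
with $\ell$ and $r$ convex in $z_p$ and $\beta>0$. Given a compact convex set $\mathcal W\subset\mathbb R^{J\times K}$, the empirical risk minimization (ERM) problem in consensus form is
\begin{equation}\label{eq:erm}
\min_{w,z_1,\dots,z_P\in\mathcal W}\ \sum_{p=1}^P f_p(z_p;\mathcal D_p)
\quad\text{s.t.}\quad w=z_p,\ \ \forall p\in[P].
\end{equation}
We fix a measurable choice $f_p'(\cdot\,;\mathcal D_p)$ of subgradients.

\medskip\noindent\textbf{Inexact ADMM.}
Start from $z_p^1\in\mathcal W$ and multipliers $\lambda_p^1\in\mathbb R^{J\times K}$. With prescribed parameters $\rho^t,\eta^t>0$, iteration $t$ of IADMM \cite{HHGCG20,RK21} is
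\begin{subequations}
\begin{align}
w^{t+1}&=\frac1P\sum_{p=1}^P\big(z_p^t-\lambda_p^t/\rho^t\big),\label{eq:w}\\
z_p^{t+1}&=\argmin_{z_p\in\mathcal W}\ \langle f_p'(z_p^t;\mathcal D_p),z_p\rangle
+\frac{\rho^t}{2}\big\|w^{t+1}-z_p+\lambda_p^t/\rho^t\big\|^2
+\frac{1}{2\eta^t}\|z_p-z_p^t\|^2,\label{eq:z}\\
\lambda_p^{t+1}&=\lambda_p^t+\rho^t(w^{t+1}-z_p^{t+1}).\label{eq:lambda}
\end{align}
\end{subequations}
The trust-region variant omits the last term of \eqref{eq:z} and minimizes over $\mathcal W\cap\widehat{\mathcal W}_p^t$. Here $\widehat{\mathcal W}_p^t$ is the closed ball, in any fixed norm, of prescribed radius $\delta^t>0$ about $z_p^t$.

\section{Differentially Private Inexact ADMM}\label{sec:dp}
Only step \eqref{eq:z} reads the data, so it is the only step that is randomized. Two datasets are called \emph{neighbors} if they differ in one record.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
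A randomized algorithm $\mathcal A$ is $\bar\epsilon$-DP if, for all neighbors $\mathcal D,\mathcal D'$ and all Borel sets $\mathcal S$,
\[
e^{-\bar\epsilon}\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal S)
\le\mathbb P(\mathcal A(\mathcal D)\in\mathcal S)
\le e^{\bar\epsilon}\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal S).
\]
\end{definition}

\noindent\textbf{Objective Perturbation.}
For a noise vector $\xi\in\mathbb R^{J\times K}$, let
\[
G^t(z_p;\mathcal D_p,\xi):=\langle f_p'(z_p^t;\mathcal D_p),z_p\rangle
+\frac{\rho^t}{2}\big\|w^{t+1}-z_p+(\lambda_p^t-\xi)/\rho^t\big\|^2.
\]
The algorithms DP-IADMM-Prox and DP-IADMM-Trust of \cite{RK21} replace \eqref{eq:z} by, respectively,
\begin{align}
z_p^{t+1}(\mathcal D_p)&=\argmin_{z_p\in\mathcal W}\ G^t(z_p;\mathcal D_p,\tilde\xi_p^t)+\frac1{2\eta^t}\|z_p-z_p^t\|^2,\label{eq:prox}\\
z_p^{t+1}(\mathcal D_p)&=\argmin_{z_p\in\mathcal W\cap\widehat{\mathcal W}_p^t}\ G^t(z_p;\mathcal D_p,\tilde\xi_p^t).\label{eq:trust}
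\end{align}
Given the past, $\tilde\xi_p^t$ is drawn from the Laplace density
\[
L_\Delta(\xi):=\Big(\frac{\bar\epsilon}{2\Delta}\Big)^{JK}\exp\Big(-\frac{\bar\epsilon\,\|\xi\|_1}{\Delta}\Big),
\]
where $\bar\epsilon>0$, and $\Delta=0$ means that no noise is added. In \cite{RK21}, $\Delta$ is set to
\begin{equation}\label{eq:sens}
\bar\Delta_p^t:=\sup_{\mathcal D_p'\in\widehat{\mathcal D}_p}\|f_p'(z_p^t;\mathcal D_p)-f_p'(z_p^t;\mathcal D_p')\|_1<\infty,
\end{equation}
where $\widehat{\mathcal D}_p$ is the set of neighbors of the given dataset $\mathcal D_p$.

\subsection{Privacy Analysis}\label{sec:privacy}
As in \cite{RK21}, the guarantee concerns one iteration: the two datasets are compared at the same state $(w^{t+1},z_p^t,\lambda_p^t)$ and under the same noise law.

\begin{theorem}[Theorems 1 and 3 in \cite{RK21}]\label{thm:privacy}
Fix $t$, $p$, and the state, and let $\tilde\xi_p^t$ have law $L_\Delta$ with $\Delta\ge\bar\Delta_p^t$. Then the solution of either \eqref{eq:prox} or \eqref{eq:trust} satisfies
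\[
e^{-\bar\epsilon}\,\mathbb P\big(z_p^{t+1}(\mathcal D_p')\in\mathcal S\big)
\le\mathbb P\big(z_p^{t+1}(\mathcal D_p)\in\mathcal S\big)
\le e^{\bar\epsilon}\,\mathbb P\big(z_p^{t+1}(\mathcal D_p')\in\mathcal S\big)
\]
for every Borel set $\mathcal S\subset\mathbb R^{J\times K}$ and every $\mathcal D_p'\in\widehat{\mathcal D}_p$.
\end{theorem}

\begin{proof}
Put $g=f_p'(z_p^t;\mathcal D_p)$ and $g'=f_p'(z_p^t;\mathcal D_p')$, so that $\|g-g'\|_1\le\Delta$. If $\Delta=0$, the two solutions coincide, so assume $\Delta>0$.

Let $\mathcal C$ be the feasible set. Let $\kappa=1/\eta^t$ for \eqref{eq:prox} and $\kappa=0$ for \eqref{eq:trust}. Up to terms free of $z_p$, the objective is
\[
\frac\sigma2\|z_p\|^2-\langle c-g-\tilde\xi_p^t,\ z_p\rangle,
\qquad\text{where}\quad\sigma:=\rho^t+\kappa,\quad c:=\rho^tw^{t+1}+\lambda_p^t+\kappa z_p^t.
\]
Completing the square gives
\[
z_p^{t+1}(\mathcal D_p)=\phi(g+\tilde\xi_p^t),
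\qquad\text{where}\quad\phi(v):=\Proj_{\mathcal C}\big((c-v)/\sigma\big).
\]
The continuous map $\phi$ does not involve the dataset, so also $z_p^{t+1}(\mathcal D_p')=\phi(g'+\tilde\xi_p^t)$. The two probabilities are therefore
\[
\int_{\phi^{-1}(\mathcal S)}L_\Delta(v-g)\,dv
\qquad\text{and}\qquad
\int_{\phi^{-1}(\mathcal S)}L_\Delta(v-g')\,dv.
\]
Since $\big|\,\|v-g\|_1-\|v-g'\|_1\big|\le\|g-g'\|_1\le\Delta$, the ratio of the integrands lies in $[e^{-\bar\epsilon},e^{\bar\epsilon}]$ at every $v$.
\end{proof}

\begin{remark}
The last sentence is the usual estimate for the Laplace mechanism, and it is also the final step of the Jacobian calculation in \cite[Proposition 2]{RK21}. All the other steps of the original proof have been replaced by completing the square. We used only that $\mathcal C$ is nonempty, closed, and convex. It may be unbounded, have empty interior, or be given by infinitely many inequalities.
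\end{remark}

\begin{remark}\label{rem:scale}
The case $\Delta=\bar\Delta_p^t$ is the statement of \cite{RK21}, whose proof uses this one value for both datasets. If $\Delta$ is instead the supremum of \eqref{eq:sens} over all $\mathcal D_p$, as in \cite[(4.6)]{RK23}, then Theorem \ref{thm:privacy} applies to all pairs of neighbors at once and gives Definition \ref{def:dp}. The common scale cannot be dropped: the inequality can fail if each dataset uses its own value of \eqref{eq:sens}. This is the known defect of local sensitivity \cite{NRS07}. Appendix \ref{apx:examples} gives an example, which also shows that the factor $e^{\bar\epsilon}$ in Theorem \ref{thm:privacy} is attained.
\end{remark}

\subsection{Convergence Analysis}\label{sec:conv}
We now apply the same view of the subproblem to the convergence of DP-IADMM-Prox, with $\Delta=\bar\Delta_p^t$ at each step.

\begin{assumption}\label{ass}
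(i) $\eta^t=1/\sqrt t$. (ii) $0<\rho^1\le\rho^2\le\dots\le\rho^{\max}$. (iii) There are constants $U_1,U_3$ such that
\[
\|f_p'(u;\mathcal D_p)\|\le U_1,\qquad
\|f_p'(u;\mathcal D_p)-f_p'(u;\mathcal D_p')\|_1\le U_3
\]
for all $u\in\mathcal W$, $p\in[P]$, and $\mathcal D_p'\in\widehat{\mathcal D}_p$.
\end{assumption}

Part (iii) is the form in which \cite{RK21} uses its Lipschitz hypothesis. Omitting the index $p$ denotes the vector stacked over all agents. Let $F(z):=\sum_pf_p(z_p;\mathcal D_p)$ and $Aw:=(w,\dots,w)$, and let $z^*=Aw^*$ solve \eqref{eq:erm}. Let $U_2$ be the diameter of $\mathcal W$, so that $V:=\sqrt P\,U_2$ is the diameter of $\mathcal W^P$. Finally, set
\[
v_p^t:=f_p'(z_p^t;\mathcal D_p)+\tilde\xi_p^t,\qquad\sigma^t:=\rho^t+1/\eta^t.
\]

\begin{proposition}\label{prop:step}
For every realization of the noise, every $t$, and every $\lambda\in(\mathbb R^{J\times K})^P$,
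\begin{align*}
\langle v^t,z^t-z^*\rangle+\langle\lambda,Aw^{t+1}-z^{t+1}\rangle
\le{}&\frac{\eta^t}{2}\|v^t\|^2+\frac{\sigma^t}{2}\big(\|z^t-z^*\|^2-\|z^{t+1}-z^*\|^2\big)\\
&+\frac1{2\rho^t}\big(\|\lambda^t-\lambda\|^2-\|\lambda^{t+1}-\lambda\|^2\big).
\end{align*}
\end{proposition}
\begin{proof}
Appendix \ref{apx:step} derives this by comparing the subproblem's values at $z^{t+1}$ and $z^*$.
\end{proof}

\begin{theorem}[Theorem 2 in \cite{RK21}, with corrected constants]\label{thm:conv}
Let $w^{(T)}:=\frac1T\sum_{t=1}^Tw^{t+1}$ and $z^{(T)}:=\frac1T\sum_{t=1}^Tz^t$. If Assumption \ref{ass} holds, then for every $\gamma\ge0$,
\begin{align*}
\mathbb E\Big[F(z^{(T)})-F(z^*)+\gamma\|Aw^{(T)}-z^{(T)}\|\Big]
\le{}&\frac{PU_1^2+2PJKU_3^2/\bar\epsilon^2+V^2/2}{\sqrt T}\\
&+\frac1T\Big(\gamma V+\frac{V^2\rho^{\max}}2+\frac{(\gamma+\|\lambda^1\|)^2}{2\rho^1}\Big).
\end{align*}
\end{theorem}
\begin{proof}
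Appendix \ref{apx:conv} obtains this by summing Proposition \ref{prop:step}.
\end{proof}

\begin{remark}\label{rem:const}
The bound printed in \cite{RK21} has $U_2$ in place of both $V$ and $V^2$. In that form it is false, as Appendix \ref{apx:examples} shows. The square already appears in \cite{RK22}, though without the factor $P$. The dependence on $T$ and $\bar\epsilon$ is unaffected.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Once the loss is linearized, perturbing the objective by a linear term is the same as perturbing the subgradient. The constraint then acts as a fixed projection, applied after the noise has been added. This reduces the privacy theorem of Ryu and Kim to one triangle inequality. The linearization is what makes the argument work. When the loss is kept exact, as in \cite{CMS11,KST12}, the map from the linear term to the minimizer generally depends on the data, and the present proof does not apply.

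\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:step}}\label{apx:step}
Summing \eqref{eq:prox} over $p$ and dropping constants, we see that $z^{t+1}$ minimizes over $\mathcal W^P$ the function
\[
\Psi(z):=\langle v^t,z\rangle+\frac1{2\rho^t}\big\|\lambda^t+\rho^t(Aw^{t+1}-z)\big\|^2+\frac1{2\eta^t}\|z-z^t\|^2.
\]
This function is $\sigma^t$-strongly convex, so
\begin{equation}\label{eq:strong}
\Psi(z^{t+1})+\frac{\sigma^t}2\|z^{t+1}-z^*\|^2\le\Psi(z^*).
\end{equation}
Consider the squared norm in the middle term of $\Psi$. At $z^{t+1}$ it equals $\|\lambda^{t+1}\|^2$, by \eqref{eq:lambda}. To evaluate it at $z^*$, let $\Pi$ be the orthogonal projection onto the range of $A$, which replaces each block by the average of the blocks. Then $\Pi z^*=z^*$, and \eqref{eq:w} reads $Aw^{t+1}=\Pi(z^t-\lambda^t/\rho^t)$. By the Pythagorean theorem, the value at $z^*$ is
\[
\big\|(\lambda^t-\Pi\lambda^t)+\rho^t\,\Pi(z^t-z^*)\big\|^2\le\|\lambda^t\|^2+(\rho^t)^2\|z^t-z^*\|^2.
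\]
Hence \eqref{eq:strong} gives
\[
\langle v^t,z^{t+1}-z^*\rangle+\frac{\|z^{t+1}-z^t\|^2}{2\eta^t}
\le\frac{\sigma^t}2\big(\|z^t-z^*\|^2-\|z^{t+1}-z^*\|^2\big)+\frac{\|\lambda^t\|^2-\|\lambda^{t+1}\|^2}{2\rho^t}.
\]
The proposition follows on adding Young's inequality and the identity given by \eqref{eq:lambda}:
\[
\langle v^t,z^t-z^{t+1}\rangle\le\frac{\eta^t}2\|v^t\|^2+\frac{\|z^{t+1}-z^t\|^2}{2\eta^t},
\qquad
\langle\lambda,Aw^{t+1}-z^{t+1}\rangle=\frac{\langle\lambda,\lambda^{t+1}-\lambda^t\rangle}{\rho^t}.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:conv}}\label{apx:conv}
Sum Proposition \ref{prop:step} over $t\in[T]$. For nonnegative $a_t$ and $b_t$, summation by parts gives
\[
\sum_{t=1}^Tb_t(a_t-a_{t+1})\le b_1a_1+\sum_{t=2}^T(b_t-b_{t-1})a_t.
\]
Since $\sigma^t$ is nondecreasing and $\|z^t-z^*\|\le V$, the primal differences sum to at most $(\sqrt T+\rho^{\max})V^2/2$. Since $1/\rho^t$ is nonincreasing, the dual differences sum to at most $\|\lambda^1-\lambda\|^2/(2\rho^1)$.

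Put $d:=Aw^{(T)}-z^{(T)}$, so that $\sum_{t=1}^T(Aw^{t+1}-z^{t+1})=Td+z^1-z^{T+1}$. For each realization choose $\lambda$ with $\|\lambda\|\le\gamma$ and $\langle\lambda,d\rangle=\gamma\|d\|$. Then
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\langle v^t,z^t-z^*\rangle+T\gamma\|d\|
\le\sum_{t=1}^T\frac{\|v^t\|^2}{2\sqrt t}+\frac{(\sqrt T+\rho^{\max})V^2}2+\gamma V+\frac{(\gamma+\|\lambda^1\|)^2}{2\rho^1}.
\end{equation}
Given the past, each coordinate of $\tilde\xi_p^t$ has mean zero and variance $2(\bar\Delta_p^t/\bar\epsilon)^2\le2U_3^2/\bar\epsilon^2$. Together with the subgradient inequality, this yields
\[
\mathbb E\langle v^t,z^t-z^*\rangle\ge\mathbb E\big[F(z^t)-F(z^*)\big],
\qquad
\mathbb E\|v^t\|^2\le PU_1^2+2PJKU_3^2/\bar\epsilon^2.
\]
Take expectations in \eqref{eq:sum}, use $\sum_{t=1}^TF(z^t)\ge TF(z^{(T)})$ and $\sum_{t=1}^T1/(2\sqrt t)\le\sqrt T$, and divide by $T$.
\hfill$\square$

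\subsection{Examples for Remarks \ref{rem:scale} and \ref{rem:const}}\label{apx:examples}
Let $J=K=1$ and $\mathcal W=[-R,R]$ with $R\ge1$. Each agent has one record $x\in[-1,1]$, and neighbors are obtained by replacing it. Take $r=0$ and $\ell(z;x,y)=Pxz$. Then $f_p(z)=xz$, and \eqref{eq:sens} equals $1+|x|$.

\medskip\noindent\textbf{Noise Scale.}
Let $P=t=1$, $z^1=\lambda^1=0$, and $\rho^1=\eta^1=1$. The solution of \eqref{eq:prox} is $\Proj_{\mathcal W}(-(x+\tilde\xi)/2)$. It equals $-R$ with probability
\[
\mathbb P(\tilde\xi\ge2R-x)=\tfrac12\exp\big(-\bar\epsilon(2R-x)/\Delta\big).
\]
Compare the dataset $x=0$ with its neighbor $x=1$. With the common value $\Delta=1$, the second probability is exactly $e^{\bar\epsilon}$ times the first, so Theorem \ref{thm:privacy} is sharp. If the neighbor instead uses its own value $\Delta=2$, the ratio is $e^{\bar\epsilon(R+1/2)}$. This exceeds $e^{\bar\epsilon}$ and is unbounded in $R$.

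\medskip\noindent\textbf{Convergence Constants.}
Let every agent have $x=1$, $z_p^1=R$, and $\lambda_p^1=0$. Take $T=1$, $\rho^1=\rho^{\max}=1/2$, and $\gamma=1/8$. Then $U_1=1$, $U_2=2R$, and $U_3=2$, and the left side in Theorem \ref{thm:conv} equals $2PR$. With $U_2$ in place of $V$ and $V^2$, the right side would be
\[
P(1+8/\bar\epsilon^2)+7R/4+1/64,
\]
which is smaller for large $R$, even when $P=1$. Moreover, fixing $R$ with $2R>1+8/\bar\epsilon^2$ and letting $P\to\infty$ shows that $V$ and $V^2$ cannot both be replaced by functions of $U_2$ alone.

\end{document}
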